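# A Short Proof of Certificate Inheritance for Ontology-Compiled Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot subclass can reuse the barrier certificate of its parent if the two have the same safety-relevant subsumers, payload offset and assigned braking capability, and the subclass can produce every state derivative of the parent. Wu et al. (2026) proved this together with a converse for the braking barriers of box-bounded double integrators, when the parent is assigned its full acceleration limit. We give a shorter, self-contained proof of all three parts of their theorem. For the logical part, we reinterpret each class as the intersection of its safety-relevant subsumers, which makes parent and subclass equal. For the converse, we start the weaker robot where its parent could just stop in time. The barrier inequality is infeasible at this state, and one integral identity shows that the robot cannot avoid the keep-out region of a static zone or of a human accelerating toward it. The latter argument applies to planar double integrators with any compact input set.

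## 1. Introduction

A robot fleet that works near people gains new robot models over time, and each addition raises the question of which safety guarantees survive. Control barrier functions (CBFs) express such guarantees as inequalities on the inputs (Ames et al., 2017). In the OntoCBF filter of Wu et al. (2026), an ontology decides which inequalities apply, and a braking capability assigned to each class fixes their coefficients.

The main result of that paper, its Theorem 4, says when a subclass may take the place of its parent. Classes with the same safety-relevant subsumers, offset and capability generate the same barriers. Their certificates transfer if the subclass can also reproduce the motions of the parent. For box-bounded double integrators that inherit the full acceleration limit of the parent as their capability, this last condition is necessary for the barrier inequalities to stay feasible.

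Most of the original proof is spent in two places. It edits a model of the ontology for one individual at a time, with cases according to whether a class is safety-relevant. It then builds three initial states, one for infeasibility, one for a violation at a zone and one for a violation with a human, and it estimates the two motions coordinate by coordinate. We know of no other proof.

This paper makes three contributions.

1. Lemma 1 replaces the editing of models by one formula, which treats all individuals and both directions at once.
2. Lemma 2 replaces the three states by one, and the coordinate estimates by an identity in which the acceleration of the human cancels. The two lemmas give the full inheritance theorem (Theorem 3).
3. The same identity reproves a second result of Wu et al., that pairwise braking barriers admit unavoidable collisions in sufficiently long chains of identical box-bounded robots (Proposition 4).

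## 2. Related Work

**Safety filters and certificate transfer.** The braking barrier and its division between two robots are due to Wang et al. (2016). Controllers and barriers have been transferred between systems through refinement relations (Reissig et al., 2017) and simulation functions (Bousias et al., 2026). The setting below and the statements of Theorem 3 and Proposition 4 come from Wu et al. (2026). We keep their plan of enlarging a model and examining a head-on approach at a fixed time, and the short proof of part 2 of the theorem is theirs. Table 1 lists the steps that change.

**Forgetting and inevitable collisions.** Giving a predicate the largest extension that its upper bounds allow is the idea behind the elimination lemma of Ackermann (1935), a standard tool for forgetting in description logics (Jung et al., 2025). Lemma 1 is an elementary use of that idea. States from which every input causes a collision were studied by Fraichard and Asama (2004) and can be detected with reachable sets (Söntges and Althoff, 2015). Shi et al. (2026) find such states inside the safe set of a stopping barrier for quadrotors. The disc in inequality (6) below is a fixed-time slice of an acceleration obstacle (Stern and Shiller, 2025). None of these results is needed to check our proofs.

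*Table 1: The steps of the two proofs.*

| Step | Wu et al. (2026), Lemmas 3 and 8 | This paper |
|---|---|---|
| Equal constraints | one individual at a time, with membership cases | formula (4) |
| Feasibility | cases on the sign of the closing speed | identity (5) |
| Infeasibility | a first state | state (7) |
| Violation at a zone | a second state, coordinate bounds, three smallness conditions | state (7), bound (6), identity (8) |
| Violation with a human | a third state, with a new horizon and new bounds | the same computation |

## 3. Problem Setting

**Entities and dynamics.** The entities are controlled agents $i\in\mathcal I$, humans, static zones and payloads. Entity $j$ has a class $\kappa(j)$, and the classes of the agents form the *team composition*. An agent of class $C$ obeys $\dot x_i=f_C(x_i)+g_C(x_i)u_i$, where the input is measurable with values in a nonempty compact set $U_C$. The class also fixes a payload offset and a capability $\beta_C>0$. A *double integrator* obeys $\dot p_i=v_i$, $\dot v_i=u_i$ in the plane, and it is *box-bounded* if $U_C=[-\bar a_C,\bar a_C]^2$. A human may apply any acceleration of norm at most $\bar a_h$.

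**Ontology and active constraints.** Classes are concept names of a description-logic TBox $\mathcal T$. The ABox $\mathcal A$ asserts the class of each entity and the current $\mathrm{carries}$ and $\mathrm{near}$ relations, where $\mathrm{near}$ holds within a sensing radius $\rho$. A safety axiom is a tuple $\sigma=(r_\sigma,C_\sigma,C'_\sigma,D_\sigma)$ with $D_\sigma>0$. Its instance $k=(\sigma,a,b)$ is an *active constraint* if
$$\mathcal T\cup\mathcal A\models r_\sigma(a,b)\wedge C_\sigma(a)\wedge C'_\sigma(b).$$
Call a TBox axiom *atomic* if it is an inclusion between two concept names. The set $\Sigma$ of *safety-relevant* names consists of the concept names appearing in a safety axiom or in a non-atomic TBox axiom. The safety-relevant subsumers of a concept name $B$ are
$$\Sigma(B)=\{S\in\Sigma:\ \mathcal T\models B\sqsubseteq S\}.$$

**Barrier functions.** A constraint $k$ separates a robot $a$ from a *partner* $b$, which is a robot, a human or a zone. Let $\Delta p$ and $\Delta v$ be the position and velocity of $a$ relative to $b$, taken at the payload of $a$ if the axiom concerns that payload. Put $D=D_\sigma$, $d=\|\Delta p\|$ and $n=\Delta p/d$. For a gain $\gamma>0$ and a pair capability $A>0$, define on $d>D$
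$$h_k=\ell+n^\top\Delta v,\qquad \ell=\sqrt{2A(d-D)},\tag{1}$$
$$b_k=-\gamma h_k^3-\frac{A\,n^\top\Delta v}{\ell}-\frac{\|\Delta v\|^2-(n^\top\Delta v)^2}{d}.\tag{2}$$
If $a$ has capability $\beta$, then $A$, the weight $w$ and the *barrier inequality* of $a$ are
$$
\begin{array}{llll}
\text{robot partner:} & A=\beta+\beta_{\kappa(b)}, & w=\beta/A, & n^\top u\ge w\,b_k,\\
\text{human partner:} & A=\beta-\bar a_h, & w=1, & n^\top u\ge b_k+\bar a_h,\\
\text{zone partner:} & A=\beta, & w=1, & n^\top u\ge b_k.
\end{array}\tag{3}
$$
The second robot of a pair follows the same rule with its own weight and with $\Delta p$ and $\Delta v$ negated, which changes neither $h_k$ nor $b_k$.

The quadratic program (QP) of agent $i$ finds the point of $U_{\kappa(i)}$ nearest to a nominal input among those satisfying all its barrier inequalities. For general control-affine classes, as in Appendix A of Wu et al., each inequality is a half-space $\nabla_{x_i}h_k(x)^\top\dot x_i\ge s_{ki}(x)$ of state derivatives, with $s_{ki}$ determined by the barrier and the weights.

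**Velocity sets and certificates.** Write $V_C(x_i)=f_C(x_i)+g_C(x_i)U_C$ and $V_\kappa(x)=\prod_{i\in\mathcal I}V_{\kappa(i)}(x_i)$. Let $\Omega(x)$ be the set of admissible state derivatives of the humans.

**Definition 1 (Dynamic subtype).** We write $C'\preceq_{\rm dyn}C$ if the two classes share a state space and $V_C(x_i)\subseteq V_{C'}(x_i)$ throughout it.

**Definition 2 (Joint validity).** A family $\{h_k\}$ of functions that are $C^1$ near a set $\mathcal X$ is *jointly valid* for $\kappa$ on $\mathcal X$ if each $x\in\mathcal X$ admits a $\xi\in V_\kappa(x)$ with
$$\nabla_{\mathcal I}h_k(x)^\top\xi+\nabla_{\mathcal H}h_k(x)^\top\omega\ge-\gamma h_k(x)^3\quad\text{for all }k\text{ and all }\omega\in\Omega(x).$$
The two gradients are taken in the states of the agents and of the humans.

## 4. Inheritance and Conflicts

The first lemma concerns only the ontology and the second only the dynamics. Appendix A contains all proofs.

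**Lemma 1 (Equal subsumers).** *Let $\mathcal A$ and $\mathcal A'$ have the same role assertions and assign classes $\kappa(j)$ and $\kappa'(j)$ with $\Sigma(\kappa(j))=\Sigma(\kappa'(j))$ for every entity $j$. Then either both or neither are consistent with $\mathcal T$, and they have the same active constraints.*

For a nonempty compact set $U\subset\mathbb R^2$, the acceleration available in the worst direction is
$$\mu(U)=\min_{\|e\|=1}\ \max_{u\in U}\ e^\top u.$$

**Lemma 2 (Stopping state).** *Consider a double integrator with input set $U$ and capability $\beta$, and one of its barrier inequalities (3).*

1. *If $\beta\le\mu(U)$, the inequality has a solution in $U$ whenever $d>D$ and $h_k\ge0$.*
2. *If $\beta>\mu(U)$, it has no solution in $U$ at some state with $d>D$ and $h_k=0$. Suppose further that the partner is a zone, or a human who holds the constant acceleration $\bar a_h n(0)$. Then there is a time $\tau>0$ such that every input gives $d(\tau)<D$, both from that state and from some states with $h_k>0$.*

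Wu et al. note the feasibility threshold $\mu(U)$ for compact convex sets containing the origin, and they prove the unavoidable violation for boxes.

**Theorem 3 (Certificate inheritance; Wu et al., 2026, Theorem 4).** *Let the compositions $\kappa$ and $\kappa'$ agree outside $J\subseteq\mathcal I$, with the classes of all other entities unchanged. For each $i\in J$, suppose that $\kappa(i)$ and $\kappa'(i)$ have equal subsumers in $\Sigma$, equal payload offsets and equal capabilities.*

1. *Whatever the $\mathrm{near}$ and $\mathrm{carries}$ relations, the two compositions have identical constraints, barriers and weights.*
2. *Suppose that $\kappa'(i)\preceq_{\rm dyn}\kappa(i)$ for all $i\in J$. Then joint validity of any family on any set $\mathcal X$ passes from $\kappa$ to $\kappa'$, and so does feasibility of each QP.*
3. *Let $i\in J$, let both classes of $i$ be box-bounded double integrators, and let $\beta_{\kappa(i)}=\bar a_{\kappa(i)}$. Under $\kappa'$, each barrier inequality of $i$ is feasible throughout $\{d>D,\ h_k\ge0\}$ if and only if $\kappa'(i)\preceq_{\rm dyn}\kappa(i)$. If this relation fails, each inherited zone or human barrier has states with $h_k>0$ from which every input of $i$ leads to $d<D$, where the human accelerates as in Lemma 2.*

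*Proof sketch.* Part 1 follows from Lemma 1. Part 2 holds because enlarging a velocity set preserves every solution. Part 3 follows from Lemma 2 and $\mu([-\bar a,\bar a]^2)=\bar a$. $\square$

The original statement fixes a warehouse TBox and also assumes $\mathcal T\models\kappa'(i)\sqsubseteq\kappa(i)$. Neither restriction is needed, as its authors already remark for the second. The accelerating human in part 3 is the one used in their Lemma 3. Their implementation enlarges the radius in (1) by a margin. Since $D>0$ is arbitrary here, the results apply to that barrier too, and, as in their paper, a violation then refers to the enlarged radius.

For an example, take their HeavyDrone, which has $\bar a=1$, with the inherited capability $\beta=2$, and let $\bar a_h=0.5$ and $D=1$ in SI units. Start it $1.75$ m from the accelerating human at a closing speed of $1.5$ m/s. The barrier is zero there, and identity (8) with $c=0$ puts the drone within $\sqrt2/2$ m of the human one second later, whatever it does.

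The next result is not needed for Theorem 3. It shows that the same identity also replaces the remaining collision arguments of Wu et al., whose Proposition 7 is the case $N=3$, $\theta=1$.

**Proposition 4 (Chains; Wu et al., 2026).** *Consider $N$ double integrators with input set $[-\bar a,\bar a]^2$ and capability $\theta\bar a>0$, and let every pair of robots have the barrier (1) with the same radius $D$. If $\theta(N-1)>1$, then from some state at which all these barriers are positive, every choice of inputs brings two robots to a distance less than $D$.*

## 5. Conclusion

Certificate inheritance rests on two observations. Classes with equal safety-relevant subsumers can be given the same extension, and a double integrator that brakes less than its barrier assumes already fails where the barrier demands full braking. The second observation concerns a single constraint in continuous time. Establishing joint validity for the design team in the first place remains a separate problem.

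### Generative AI Use

This paper, including its proofs, was written by an AI model. The proofs have not been checked with a proof assistant.

## Appendix A. Proofs

### A.1. Equal subsumers

**Proof of Lemma 1.** Let $\mathcal M$ be a model of $\mathcal T\cup\mathcal A$. Keep its domain, individuals and roles, and reinterpret every concept name $B$ as
$$B^{*}=\bigcap_{S\in\Sigma(B)}S^{\mathcal M},\tag{4}$$
where an empty intersection is the whole domain. Call the result $\mathcal M^*$. We have $B^{\mathcal M}\subseteq B^*$ because $\mathcal M\models\mathcal T$, with equality for $B\in\Sigma$ because then $B\in\Sigma(B)$. Hence every non-atomic axiom and every instance of a safety axiom has the same truth value in $\mathcal M$ and $\mathcal M^*$.

An atomic axiom $B\sqsubseteq B'$ gives $\Sigma(B')\subseteq\Sigma(B)$, so $B^*\subseteq B'^*$. Each entity satisfies $j^{\mathcal M}\in\kappa(j)^*=\kappa'(j)^*$. Thus $\mathcal M^*$ is a model of $\mathcal T\cup\mathcal A'$, and every instance entailed by $\mathcal T\cup\mathcal A'$ holds in $\mathcal M^*$ and therefore in $\mathcal M$. Exchanging $\mathcal A$ and $\mathcal A'$ completes the proof. $\blacksquare$

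### A.2. The stopping state

**Proof of Lemma 2.** Substituting $n^\top\Delta v=h_k-\ell$ in the middle term of (2) gives $b_k=A-E$, and all three inequalities (3) become
$$n^\top u\ge\beta-wE,\qquad E=\gamma h_k^3+\frac{A h_k}{\ell}+\frac{\|\Delta v\|^2-(n^\top\Delta v)^2}{d}.\tag{5}$$

*Part 1.* If $h_k\ge0$, then $E\ge0$, and $\max_{u\in U}n^\top u\ge\mu(U)\ge\beta$.

*Part 2.* Let $\mu=\mu(U)<\beta$. Choose a unit vector $e$ and a number $L$ such that $e^\top u\le\mu$ and $\|u\|\le L$ on $U$, and fix $c\ge L^2/(2(\beta-\mu))$. Every vector $u$ with these two bounds satisfies
$$\|u+ce\|^2\le c^2+2c\mu+L^2\le c^2+2c\beta<(c+\beta)^2.\tag{6}$$
Define $\tau>0$ by $(c+\beta)\tau^2/2=D$. Take the state from which braking at rate $A$ would end on the keep-out boundary at time $\tau$,
$$\Delta p(0)=\big(D+\tfrac12A\tau^2\big)e,\qquad \Delta v(0)=-A\tau e.\tag{7}$$
Here $n=e$ and $\ell=A\tau$, so $h_k=E=0$. Inequality (5) reads $e^\top u\ge\beta$ and has no solution in $U$.

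By (3), the zone and the human of the statement both have acceleration $(\beta-A)e$. Integrating $\Delta\ddot p=u-(\beta-A)e$ twice from (7), the terms in $A$ cancel and leave
$$\Delta p(\tau)=\big(D-\tfrac12\beta\tau^2\big)e+\int_0^\tau(\tau-t)\,u(t)\,dt=\int_0^\tau(\tau-t)\,\big(u(t)+ce\big)\,dt.\tag{8}$$
By (6), every input gives
$$d(\tau)\le\tfrac12\tau^2\sqrt{c^2+2c\beta}<\tfrac12\tau^2(c+\beta)=D.$$
Adding $\varepsilon e$ to $\Delta p(0)$, with $\varepsilon>0$, makes $h_k$ positive and moves $\Delta p(\tau)$ by $\varepsilon e$. The bound above does not depend on the input, so $d(\tau)<D$ persists for small $\varepsilon$. $\blacksquare$

Since $d(0)\to D$ as $c\to\infty$, these states can be placed inside any sensing radius $\rho>D$.

### A.3. Certificate inheritance

**Proof of Theorem 3.** *Part 1.* By Lemma 1 the active constraints coincide. In (1)–(3), the classes of the agents enter only through offsets and capabilities, which are equal by hypothesis.

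*Part 2.* Fix a state $x$ and the $\mathrm{carries}$ relation. Equal offsets give the same $\mathrm{near}$ relation under both compositions. Joint validity at $x$ says that $V_\kappa(x)$ meets a set defined without reference to $\kappa$. Feasibility of the QP of agent $i$ says that $V_{\kappa(i)}(x_i)$ meets an intersection of half-spaces, which by part 1 is the same for $\kappa'$. Passing to $\kappa'$ shrinks no velocity set, so both properties are preserved.

*Part 3.* For a unit vector $e$, the maximum of $e^\top u$ on $[-\bar a,\bar a]^2$ is $\bar a(|e_1|+|e_2|)\ge\bar a$, with equality on the axes. Thus $\mu(U_{\kappa'(i)})=\bar a_{\kappa'(i)}$, while the inherited capability is $\beta=\bar a_{\kappa(i)}$. Since $V_C(p,v)=\{v\}\times U_C$, the relation $\kappa'(i)\preceq_{\rm dyn}\kappa(i)$ says exactly that $\beta\le\mu(U_{\kappa'(i)})$. The two parts of Lemma 2 now give all the claims. $\blacksquare$

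### A.4. Chains of robots

**Proof of Proposition 4.** Put $e=(1,0)$, $A=2\theta\bar a$, $\mu=2\bar a/(N-1)<A$ and $L=2\sqrt2\,\bar a$. Choose $c$ and $\tau$ as in Section A.2 with $\beta$ replaced by $A$, taking $c$ so large that $(N-1)A\tau<\sqrt{2AD}$. Fix $\varepsilon$ with $0<\varepsilon<D-\tfrac12\tau^2\sqrt{c^2+2cA}$.

Start robot $j$ at $j(D+\tfrac12A\tau^2+\varepsilon)e$ with velocity $-jA\tau e$. Neighbors are in state (7) shifted by $\varepsilon e$, so their barriers are positive. Every other pair has $d\ge2D$ and closing speed at most $(N-1)A\tau$, so its barrier is positive too.

For arbitrary inputs, the averages
$$z_j=\frac{2}{\tau^2}\int_0^\tau(\tau-t)\big(u_{j+1}(t)-u_j(t)\big)\,dt,\qquad 1\le j<N,$$
have norm at most $L$. Their sum telescopes, so $\sum_j e^\top z_j\le2\bar a$, and some $j$ has $e^\top z_j\le\mu$. For this $j$, (8) and (6) with $\beta$ replaced by $A$ give
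$$\|p_{j+1}(\tau)-p_j(\tau)\|=\big\|\tfrac12\tau^2(z_j+ce)+\varepsilon e\big\|\le\tfrac12\tau^2\sqrt{c^2+2cA}+\varepsilon<D.\qquad\blacksquare$$
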